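\documentclass[a4paper,reqno,final]{amsart}

\usepackage{cite}
\usepackage{enumerate}
\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wc}{\rightharpoonup}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\NE}{{\rm($\sharp$)}\xspace}

\begin{document}

\title[Diagonal representations]{Diagonal representations\\ of weakly sequentially non-expansive mappings}
\author{Claude}
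\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H09, 47H05, 46C15, 54C20, 54C65}

\keywords{Weak sequential non-expansiveness, semicontractions, Kirszbraun's theorem, continuous selections, characterizations of Hilbert space}


\begin{abstract}
A classical way to relax non-expansiveness in fixed point theory is to consider semicontractions, that is, mappings $f(y)=V(y,y)$ with $V$ non-expansive in its first argument and weak-to-strong continuous in its second. All of them are weakly sequentially non-expansive in the sense recently proposed by Wihler, which is a purely asymptotic condition and involves no splitting of~$f$.
In this paper, we prove the converse on bounded subsets of separable Hilbert spaces. Among the infinite-dimensional uniformly convex or uniformly smooth spaces, this converse characterizes $\ell_2$ up to isometry. On the other hand, it holds in every separable reflexive space if the Lipschitz constant $1$ in the first argument is replaced by an absolute constant. As an application, we characterize the operators on Hilbert space that have a strongly monotone and Lipschitz continuous principal part.
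\end{abstract}

\maketitle


\section{Asymptotic bounds and semicontractions}\label{sc:intro}

The mappings that arise from nonlinear differential equations often depend on their argument in two different ways. There is a principal part, which obeys a Lipschitz bound, and there are lower-order terms, which are merely compact. Freezing the latter amounts to writing a given mapping $f:\,\M\to\Y$ in the form
\begin{equation}\label{eq:diag}
f(y)=V(y,y),\qquad y\in\M.
\end{equation}
We ask whether such a splitting can be recovered from the behavior of $f$ along weakly convergent sequences alone.

All spaces are real. Unless stated otherwise, $\M$ is a non-empty \emph{bounded} subset of a \emph{separable reflexive} Banach space~$\X$, and $\Y$ is any Banach space. We equip $\M$ with the weak topology, which is metrizable; open sets and neighborhoods in $\M$ are understood in this sense. We also fix a norm dense sequence $\{\xi_i\}_{i\ge1}$ in~$\X$.\medskip

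The question brings together three topics, which we review first.

\subsection*{I. Asymptotic Lipschitz bounds}
Wihler~\cite{Wihler} has studied the existence of fixed points, and the weak convergence of fixed point iterations, in reflexive Opial spaces. His central hypothesis is the following one:
\begin{enumerate}
\item[($\sharp$)] The mapping $f$ is \emph{weakly sequentially non-expansive}, i.e., $y_n\wc y$ in $\M$ implies that
\[
\liminf_{n\to\infty}\norm{f(y_n)-f(y)}\le\liminf_{n\to\infty}\norm{y_n-y}.
\]
\end{enumerate}
Since \NE applies to all subsequences, and weakly convergent sequences are bounded, it is equivalent to
\begin{equation}\label{eq:ne}
\norm{f(y_n)-f(y)}\le\norm{y_n-y}+o(1)\qquad\text{whenever }y_n\wc y\text{ in }\M.
\end{equation}
By metrizability, this means that, for all $y\in\M$ and $\epsilon>0$, there is a neighborhood $U$ of $y$ with
\begin{equation}\label{eq:neU}
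\norm{f(w)-f(y)}\le\norm{w-y}+\epsilon\qquad\forall w\in U.
\end{equation}
In particular, $f$ is norm continuous. (The discontinuous mapping displayed in~\cite[\S1]{Wihler} obeys the bound along the sequences considered there, but not along non-zero sequences that tend to $0$ in norm.) Notice that \eqref{eq:neU} compares the points of $U$ only with $y$, not with each other, and that $U$ may depend on $y$ in an arbitrary way.

\subsection*{II. Semicontractions}
For $L>0$, we call $V:\,\X\times\M\to\Y$ an \emph{$L$-representation} of $f$ if it satisfies~\eqref{eq:diag} together with the following conditions:
\begin{enumerate}
\item[(L)] $\norm{V(x,y)-V(x',y)}\le L\norm{x-x'}$ for all $x,x'\in\X$ and $y\in\M$.
\item[(C)] For each $x\in\X$, we have $V(x,y_n)\to V(x,y)$ in norm whenever $y_n\wc y$ in~$\M$.
\end{enumerate}
A mapping with a $1$-representation is called a \emph{semicontraction}. Mappings of this type, and their name, go back to Browder~\cite{Browder:1966}; the parallel idea for monotone operators is familiar from the work of Leray and Lions~\cite{LerayLions}. Several variants of the definition are in use. In particular, the convergence in (C) is often required to be uniform for $x$ in bounded sets, cf.~\cite{Browder:1968}. We work with the pointwise version, and Example~\ref{ex:unif} shows that the distinction matters.

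Any $L$-representation yields
\begin{equation}\label{eq:easy}
f(y_n)-f(y)=V(y_n,y_n)-V(y,y_n)+o(1)\qquad\text{whenever }y_n\wc y\text{ in }\M,
\end{equation}
so that $L^{-1}f$ satisfies \NE. Hence, every semicontraction is weakly sequentially non-expansive. For bounded \emph{linear} operators on $\ell_p$, $1<p<\infty$, the converse is known. In that case, \NE says that the essential norm is at most~$1$, and the existence of best compact approximations, see~\cite{ABJS}, splits the operator into a contraction and a compact operator. We are not aware of an earlier converse for nonlinear mappings.

\subsection*{III. Extension and selection}
To construct a representation, we have to attach to each $y\in\M$ a Lipschitz mapping through the point $(y,f(y))$, and to do so continuously in~$y$. In Hilbert spaces, the natural tool is the extension theorem of Kirszbraun and Valentine~\cite{Kirszbraun,Valentine}. Kopeck\'a~\cite{Kopecka} combined it with Michael's selection theorem to show that extensions can be chosen to depend continuously on the data; see also~\cite{EspinolaNicolae}. We adopt this strategy, including the device of absorbing small errors in an additional dimension. The difficulty in our situation is that $f$ itself need not be Lipschitz continuous, or even uniformly continuous. For related work on the diagonals of mappings that are continuous in one variable and Lipschitz continuous in the other, we refer to~\cite{KMS}.

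Michael's theorem~\cite[Thm.~3.2$''$]{Michael} states that a lower semicontinuous set-valued mapping on a paracompact space, whose values are non-empty closed convex subsets of a Banach space, has a continuous selection. We use it in the following form.

\begin{lemma}\label{lem:sel}
For each $y\in\M$, let $\Phi(y)$ be a non-empty set of $L$-Lipschitz mappings $g:\,\X\to\Y$ with $g(y)=f(y)$. Suppose that, for all $y\in\M$, $g\in\Phi(y)$, $m\ge1$, and $\epsilon>0$, there is a neighborhood $U$ of $y$ such that
\begin{equation}\label{eq:lsc}
\forall z\in U\quad\exists\, g'\in\Phi(z):\qquad\max_{i\le m}\norm{g'(\xi_i)-g(\xi_i)}\le\epsilon.
\end{equation}
Then, $f$ has an $L$-representation $V$, where each $V(\cdot,y)$ is a pointwise limit of convex combinations of elements of $\Phi(y)$.
\end{lemma}

\begin{proof}
Identify an $L$-Lipschitz mapping $g$ with the element $\{2^{-i}(1+\norm{\xi_i})^{-1}g(\xi_i)\}_i$ of the Banach space $\ell_1(\Y)$. For such mappings, convergence in $\ell_1(\Y)$ implies pointwise convergence on $\X$, and they form a closed convex set. If $g$ and $g'$ are as in~\eqref{eq:lsc}, then their distance in $\ell_1(\Y)$ is at most $\epsilon+2^{1-m}L(1+\norm{\xi_1})$. Thus, $\Phi$ is lower semicontinuous, and so is $y\mapsto\overline{\conv}\,\Phi(y)$, see~\cite[Props.~2.3 and~2.6]{Michael}. For a continuous selection $y\mapsto g_y$ of the latter, let $V(x,y):=g_y(x)$.
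\end{proof}

\subsection*{Goal of the paper}
We determine to what extent the implication in {\bfseries II.} can be reversed. In separable Hilbert spaces, the mappings with property \NE are exactly the semicontractions (Theorem~\ref{thm:H}). In all separable reflexive spaces, they have an $L$-representation with an absolute constant~$L$ (Theorem~\ref{thm:B}). Within a class that contains all infinite-dimensional uniformly convex and uniformly smooth spaces, the value $L=1$ is available only for $\ell_2$ (Theorem~\ref{thm:char}). Thus, in the Opial spaces $\ell_p$, $1<p<\infty$, Wihler's class is larger than the class of semicontractions if and only if $p\neq2$. We conclude with an application to monotone operators (Theorem~\ref{thm:mon}).


\section{Representations in Hilbert spaces}\label{sc:H}

We begin with the Hilbert space case, where $(\cdot,\cdot)$ denotes the inner product. The set $\M$ need not be closed or convex.

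\begin{theorem}\label{thm:H}
Let $\M$ be a non-empty bounded subset of a separable Hilbert space $\X$, and let $\Y$ be a Hilbert space. Then, $f:\,\M\to\Y$ satisfies \NE if and only if it is a semicontraction. The $1$-representation can be chosen with values in $\overline{\conv}\,f(\M)$.
\end{theorem}

We will encode the behavior of $f$ near a given point in a single strongly convex function. The proof then rests on a version of Kirszbraun's theorem in which one of the constraints is given by such a function. It is obtained by adapting the classical variance argument.

\begin{lemma}\label{lem:K}
Let $\W$ and $\Y$ be Hilbert spaces, and $x_0\in\W$. Let $R:\,\Y\to\R$ be a continuous function such that $R-\norm{\cdot}^2$ is convex, and $R(b^\circ)\le0$ for some $b^\circ\in\Y$. If $g:\,\mathcal{D}\to\Y$ is non-expansive on a set $\mathcal{D}\subset\W$, and
\begin{equation}\label{eq:con}
R(g(x))\le\norm{x-x_0}^2
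\end{equation}
for all $x\in\mathcal{D}$, then $g$ has a non-expansive extension to $\W$ that satisfies~\eqref{eq:con} for all $x\in\W$.
\end{lemma}

\begin{proof}
By Zorn's lemma, it is enough to extend $g$ to one further point $x$. Each of the conditions on the value $g(x)$ defines a bounded closed convex subset of~$\Y$. By weak compactness, we may therefore assume that $\mathcal{D}=\{x_1,\dots,x_m\}$ is finite. For $1\le i\le m$, write $b_i:=g(x_i)$, and let
\[
\psi_0(b):=R(b)-\norm{x-x_0}^2,\qquad\psi_i(b):=\norm{b-b_i}^2-\norm{x-x_i}^2.
\]
The function $\max_{0\le i\le m}\psi_i$ is continuous, convex and coercive, and so attains its minimum $\mu$ at some $b^\star\in\Y$. We have to show that $\mu\le0$.

By the formula for the subdifferential of a finite maximum, there are a subgradient of $R$ at $b^\star$, which we write as $2(b^\star-b_0)$, and weights $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$, such that
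\[
b^\star=\sum_{i=0}^m\lambda_ib_i,\qquad\mu=\sum_{i=0}^m\lambda_i\psi_i(b^\star).
\]
The convex function $R-\norm{\cdot}^2$ has the subgradient $-2b_0$ at $b^\star$, which means that
\[
R(b)\ge\norm{b-b_0}^2-\gamma\quad\forall b\in\Y,\qquad\text{where }\gamma:=\norm{b^\star-b_0}^2-R(b^\star).
\]
The choice $b=b^\circ$ shows that $\gamma\ge0$. The choice $b=b_i$, together with~\eqref{eq:con}, gives
\[
\norm{b_i-b_0}^2\le\norm{x_i-x_0}^2+\gamma,\qquad1\le i\le m.
\]
Furthermore, with all indices ranging from $0$ to $m$, we have
\begin{align*}
\sum_i\lambda_i\norm{b^\star-b_i}^2&=\sum_{i<j}\lambda_i\lambda_j\norm{b_i-b_j}^2,\\
\sum_i\lambda_i\norm{x-x_i}^2&\ge\sum_{i<j}\lambda_i\lambda_j\norm{x_i-x_j}^2.
\end{align*}
Since $g$ is non-expansive, we conclude that
\begin{align*}
\mu&=\sum_i\lambda_i\left(\norm{b^\star-b_i}^2-\norm{x-x_i}^2\right)-\lambda_0\gamma\\
&\le\sum_{i<j}\lambda_i\lambda_j\left(\norm{b_i-b_j}^2-\norm{x_i-x_j}^2\right)-\lambda_0\gamma
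\le\lambda_0(1-\lambda_0)\gamma-\lambda_0\gamma\le0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
One implication follows from~\eqref{eq:easy}. For the other, assume \NE, and define
\[
R_y(b):=\limsup_{w\wc y}\left(\norm{f(w)-b}^2-\norm{w-y}^2\right),\qquad y\in\M,\ b\in\Y.
\]
Here, the upper limit stands for $\inf_U\sup_{w\in U}$, taken over all neighborhoods $U$ of $y$ in $\M$; the point $w=y$ is included. By~\eqref{eq:neU} and the boundedness of $\M$, the mapping $f$ is bounded near~$y$. Hence, $R_y$ is finite, and $R_y-\norm{\cdot}^2$ is an upper limit of affine functions with bounded slopes, so that it is convex and continuous. Taking $w=y$, and using~\eqref{eq:neU}, respectively, we see that
\begin{equation}\label{eq:R}
R_y(b)\ge\norm{f(y)-b}^2,\qquad R_y(f(y))=0.
\end{equation}
Moreover, since $(w-y,y-x)\to0$ as $w\wc y$, it holds that
\begin{equation}\label{eq:rho}
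\limsup_{w\wc y}\left(\norm{f(w)-b}^2-\norm{w-x}^2\right)=R_y(b)-\norm{x-y}^2\qquad\forall x\in\X.
\end{equation}

Now let $\Phi(y)$ be the set of all non-expansive mappings $g:\,\X\to\Y$ with
\[
R_y(g(x))\le\norm{x-y}^2\qquad\forall x\in\X.
\]
By~\eqref{eq:R}, this set contains the constant mapping $f(y)$, and each of its elements satisfies $g(y)=f(y)$. To verify~\eqref{eq:lsc}, fix $g\in\Phi(y)$, $m\ge1$, and $\epsilon>0$. In view of~\eqref{eq:rho}, there is an open neighborhood $U$ of $y$ such that
\[
\norm{f(w)-g(\xi_i)}^2-\norm{w-\xi_i}^2\le\epsilon^2\qquad\forall w\in U,\ i\le m.
\]
Let $z\in U$. Since $U$ is a neighborhood of $z$ as well, the identity~\eqref{eq:rho} at the point $z$ yields
\[
R_z(g(\xi_i))\le\norm{\xi_i-z}^2+\epsilon^2,\qquad i\le m.
\]
Thus, Lemma~\ref{lem:K} applies in $\W=\X\oplus_2\R$, with $R=R_z$ and $x_0=(z,0)$, to the non-expansive mapping $(\xi_i,\epsilon)\mapsto g(\xi_i)$, $i\le m$. If $G$ denotes the resulting extension, then $g':=G(\cdot,0)$ belongs to $\Phi(z)$, and
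\[
\norm{g'(\xi_i)-g(\xi_i)}=\norm{G(\xi_i,0)-G(\xi_i,\epsilon)}\le\epsilon,\qquad i\le m.
\]
Lemma~\ref{lem:sel} now provides a $1$-representation. Composing it with the metric projection onto $\overline{\conv}\,f(\M)$, which is non-expansive, gives the last assertion.
\end{proof}

The next three examples show that (C) cannot be made uniform, and that neither boundedness nor separability can be omitted. In each of them, $\{e_n\}_{n\ge1}$ is the canonical basis of~$\ell_2$.

\begin{example}\label{ex:unif}
On the closed unit ball $\M$ of $\ell_2$, let $f(y):=\sup_{n\ge1}|(y,e_n)|^n$. If $y_k\wc y$, then $f(y)\le f(y_k)+o(1)$ by weak lower semicontinuity. Splitting the supremum at a fixed index $N$, we also obtain
\[
f(y_k)\le\max\Big\{f(y)+o(1),\ \norm{y_k-y}+\sup_{n>N}|(y,e_n)|\Big\}.
\]
As $N$ is arbitrary, \eqref{eq:ne} follows. Suppose that $f$ has an $L$-representation for which (C) holds uniformly in $x\in\M$. With $t_n:=1-n^{-1/2}$, both $e_n$ and $t_ne_n$ tend weakly to~$0$, whence
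\[
1-t_n^n=f(e_n)-f(t_ne_n)\le L(1-t_n)+o(1)\to0.
\]
This is false, because $t_n^n\to0$. In particular, $f$ is not the sum of a Lipschitz continuous and a weak-to-strong continuous mapping.
\end{example}

\begin{example}
Let $\M\subset\ell_2$ be the unbounded set that consists of the points $0$, $e_n$, and $e_n+ne_k$, $k>n\ge1$, and let $f$ take the values $0$, $1$, and $n+1$ at these points, respectively. Along a weakly convergent sequence of points of the third kind, the index $n$ stays bounded, and \NE follows readily. A $1$-representation would satisfy
\[
V(0,e_n+ne_k)\ge n+1-\sqrt{n^2+1}\ge\tfrac12.
\]
Letting first $k\to\infty$ and then $n\to\infty$ leads to the contradiction $f(0)\ge\frac12$.
\end{example}

\begin{example}\label{ex:nonsep}
Write a non-separable Hilbert space as $\X=\ell_2\oplus_2\ell_2(\Gamma)$, with $\Gamma$ uncountable. Let $P_1,P_2$ be the associated projections, and $\{h_\gamma\}_{\gamma\in\Gamma}$ the canonical basis of the second summand. Then,
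\[
f(y):=\left(\norm{P_1y}-\norm{P_2y}\right)e_1
\]
is a self-map of the closed ball of radius $2$ about the origin. If $y_n\wc y$, then both of the numbers $\norm{P_jy_n}-\norm{P_jy}$, $j=1,2$, lie between $-o(1)$ and $\norm{y_n-y}$, which gives~\eqref{eq:ne}.

Suppose that $V$ is a $1$-representation. For each $n$, by (C), the inequality
\[
\norm{V(e_n,e_n+h_\gamma)-e_1}\le\tfrac14
\]
holds for all but finitely many $\gamma$. Hence, there is one $\gamma$ for which it holds for every~$n$. For this index, (C) also shows that $V(h_\gamma,e_n+h_\gamma)\to f(h_\gamma)=-e_1$ as $n\to\infty$. Now (L) implies that $\frac74\le\norm{e_n-h_\gamma}=\sqrt2$, which is false.
\end{example}


\section{Representations in reflexive spaces}\label{sc:B}

\subsection{Stable extension from sequences}

Outside of Hilbert spaces, Kirszbraun's theorem is not available. We will instead extend from sequences that move steadily away from each of their earlier terms. More precisely, for a normed space $\W$, we consider pairs of sequences $\{p_k\}_{k\ge1}\subset\W$ and $\{b_k\}_{k\ge1}\subset\Y$ with
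\begin{equation}\label{eq:adm}
\norm{b_i-b_j}\le\norm{p_i-p_j}\le\norm{p_i-p_l}\qquad\text{whenever }i\le j\le l,
\end{equation}
and we write
\[
D_n(x):=\min_{k\le n}\norm{x-p_k},\qquad D(x):=\inf_{k\ge1}\norm{x-p_k},\qquad x\in\W.
\]
The first step of the next proof shows that $\{p_k\}_k$ has Nagata dimension at most one. The mere existence of a Lipschitz extension is therefore a consequence of the work of Lang and Schlichenmaier~\cite{LangSchlichenmaier}, and our construction is of the same Whitney type. The additional feature that we need is the bound~\eqref{eq:stab}. It says that later terms have little influence at $x$ unless they come noticeably closer to~$x$ than the earlier ones.

\begin{lemma}\label{lem:W}
To each pair of sequences satisfying~\eqref{eq:adm}, one can assign an $87$-Lipschitz mapping $E:\,\W\to\overline{\conv}\,\{b_k\}_k$ with $E(p_k)=b_k$ for all $k$, in such a way that the following holds. If a second pair, with associated functions $E'$ and $D'$, has the same first $n$ terms, then
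\begin{equation}\label{eq:stab}
\norm{E(x)-E'(x)}\le72\left(2D_n(x)-D(x)-D'(x)\right)\qquad\forall x\in\W.
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $t$ denotes an integer power of $2$. We divide the indices into consecutive blocks as follows. The first block starts at $1$. A block that starts at $i$ ends just before the first $k>i$ with $\norm{p_k-p_i}\ge20t$, and is infinite if there is no such~$k$. Let $\pi_t(k)$ be the first index in the block of $k$. It depends only on $p_1,\dots,p_k$, and we have $\norm{p_k-p_{\pi_t(k)}}<20t$.

Suppose that $k<l$ and $\norm{p_k-p_l}<10t$. Then, $k$ and $l$ lie in the same block or in consecutive blocks. Otherwise, there would be first indices $i,j$ of consecutive blocks with $k<i<j\le l$, and~\eqref{eq:adm} would give
\[
20t\le\norm{p_i-p_j}\le\norm{p_k-p_i}+\norm{p_k-p_j}\le2\norm{p_k-p_l}<20t.
\]
In addition, since $\pi_t(k)\le\pi_t(l)\le l$, it holds that
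\begin{equation}\label{eq:30}
\norm{b_{\pi_t(k)}-b_{\pi_t(l)}}\le\norm{p_{\pi_t(k)}-p_l}\le30t.
\end{equation}

For $x\in\W$ with $D(x)\le2t$, we define
\[
G_t(x):=\frac1{2t}\int_{2t}^{4t}b_{\pi_t(k(x,s))}\,\mathrm{d}s,\qquad
k(x,s):=\min\{k:\,\norm{x-p_k}<s\}.
\]
Let $x'$ be another such point, with $\norm{x-x'}\le t$. For $2t<s<4t$, all of the indices $k(x,s)$ and $k(x',s)$ satisfy $\norm{x-p_k}<5t$, so they lie in a single block or in two consecutive blocks. In the first case, $G_t(x)=G_t(x')$. In the second case, let $N$ be the last index of the earlier block. The integrand for $x$ then takes one value for $s>D_N(x)$ and another for $s\le D_N(x)$, and likewise for $x'$, with the same two values. In particular, the integrals are well-defined. As $D_N$ is $1$-Lipschitz, \eqref{eq:30} shows that
\begin{equation}\label{eq:15}
\norm{G_t(x)-G_t(x')}\le15\norm{x-x'}.
\end{equation}
Furthermore, $G_t(x)$ is a convex combination of vectors $b_i$ with $\norm{x-p_i}<24t$. Thus, by~\eqref{eq:adm},
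\begin{equation}\label{eq:72}
\norm{G_t(x)-G_{2t}(x)}\le24t+48t=72t.
\end{equation}

Next, we interpolate between the scales. For $r>0$ with $r\ge D(x)$, let
\[
H(x,r):=\left(2-\frac rt\right)G_t(x)+\left(\frac rt-1\right)G_{2t}(x),\qquad\text{where }t\le r\le2t.
\]
By~\eqref{eq:72}, the function $H(x,\cdot)$ is $72$-Lipschitz. We put $E(x):=H(x,D(x))$ if $D(x)>0$. On the set $\{D=0\}$, which is the closure of $\{p_k\}_k$, we let $E$ be the non-expansive extension of $p_k\mapsto b_k$.

If $0<D(x)\le D(x')=:r$ and $\norm{x-x'}\le r/2$, then~\eqref{eq:15} applies at both scales that occur in $H(\cdot,r)$, and therefore
\[
\norm{E(x)-E(x')}\le\norm{H(x,D(x))-H(x,r)}+\norm{H(x,r)-H(x',r)}\le87\norm{x-x'}.
\]
If $D(q)=0<D(x)$, then $E(x)$ is a convex combination of vectors $b_i$ with $\norm{x-p_i}<48D(x)\le48\norm{x-q}$, whence $\norm{E(x)-E(q)}\le49\norm{x-q}$. Now, a line segment either contains a point $q$ with $D(q)=0$, or $D$ has a positive lower bound on it. Splitting it at $q$ in the first case, and into short pieces in the second, we find that $E$ is $87$-Lipschitz.

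It remains to prove~\eqref{eq:stab}, which is clear if $D_n(x)=0$. Otherwise, let $r:=D_n(x)$ and $t\le r\le2t$. For $s>2t$, we have $k(x,s)\le n$, so that $H(x,r)$ is determined by the first $n$ terms of the two sequences. This vector is within $72(r-D(x))$ of $E(x)$, and within $72(r-D'(x))$ of $E'(x)$.
\end{proof}

\subsection{Existence of representations}

Sequences with the property~\eqref{eq:adm} are produced by the weak lower semicontinuity of the norm. This leads to the following result, which requires no geometric assumption on either space. We have not tried to optimize the constant.

\begin{theorem}\label{thm:B}
Let $\M$ be a non-empty bounded subset of a separable reflexive Banach space $\X$, and let $\Y$ be a Banach space. Then, any $f:\,\M\to\Y$ that satisfies \NE has an $87$-representation with values in $\overline{\conv}\,f(\M)$.
\end{theorem}

\begin{proof}
Let $\epsilon_k:=2^{-k}$. By a \emph{chain} at $y\in\M$, we mean a sequence of open sets $\M=U_0\supset U_1\supset U_2\supset\dots$, together with points $y_k\in U_k$, $k\ge1$, such that $y_k=y$ for all large $k$, and such that, for all $k\ge1$ and $w\in U_k$,
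\begin{subequations}
\begin{align}
\norm{f(w)-f(y_k)}&\le\norm{w-y_k}+\epsilon_k,\label{eq:c1}\\
\norm{y_k-v}&\le\norm{w-v}+\epsilon_k\qquad\forall v\in\{\xi_1,\dots,\xi_k,y_1,\dots,y_k\}.\label{eq:c2}
\end{align}
\end{subequations}
Each $U_k$ is then a neighborhood of $y$. The first $n\ge0$ terms of a chain can be continued to a chain at any given point $z\in U_n$. Indeed, for $k>n$, we take $y_k=z$, and we choose a sufficiently small open neighborhood $U_k\subset U_{k-1}$ of $z$, using~\eqref{eq:neU} and the weak lower semicontinuity of the norm. For $n=0$, this construction shows that there is a chain at every point.

Given a chain at $y$, we work in $\W=\X\oplus_1\R$, and let $p_k:=(y_k,2\epsilon_k)$ and $b_k:=f(y_k)$. For $i\le j<l$, we have $y_l\in U_j$ and $\epsilon_j\le2\epsilon_j-2\epsilon_l$. Hence, \eqref{eq:c1} and~\eqref{eq:c2} give
\begin{align*}
\norm{b_j-b_l}&\le\norm{y_j-y_l}+\epsilon_j\le\norm{p_j-p_l},\\
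\norm{p_i-p_j}&\le\norm{y_i-y_l}+\epsilon_j+2\epsilon_i-2\epsilon_j\le\norm{p_i-p_l},
\end{align*}
which proves~\eqref{eq:adm}. With $E$ from Lemma~\ref{lem:W}, the mapping $g:=E(\cdot,0)$ is $87$-Lipschitz, and takes values in $\overline{\conv}\,f(\M)$. It satisfies $g(y)=f(y)$, because $p_k\to(y,0)$ and $b_k=f(y)$ for large~$k$. Let $\Phi(y)$ be the set of all mappings that arise in this way from chains at~$y$.

To verify~\eqref{eq:lsc}, fix a chain at $y$, with associated mapping $g$, as well as $m\ge1$ and $\epsilon>0$. Choose $n\ge m$ with $432\epsilon_n\le\epsilon$. For $z\in U_n$, continue the first $n$ terms to a chain at $z$, with associated mapping $g'\in\Phi(z)$. If $i\le n<l$ and $x=(\xi_i,0)$, then~\eqref{eq:c2} yields, for either of the two chains,
\[
\norm{x-p_l}\ge\norm{\xi_i-y_l}\ge\norm{\xi_i-y_n}-\epsilon_n=\norm{x-p_n}-3\epsilon_n.
\]
Consequently, both $D(x)$ and $D'(x)$ are at least $D_n(x)-3\epsilon_n$. From~\eqref{eq:stab}, we deduce that $\norm{g'(\xi_i)-g(\xi_i)}\le432\epsilon_n\le\epsilon$. The claim now follows from Lemma~\ref{lem:sel}.
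\end{proof}

\begin{remark}
Reflexivity and boundedness have entered this proof only through the metrizability of $\M$. Hence, Theorem~\ref{thm:B} also holds for weakly compact subsets of arbitrary separable Banach spaces.
\end{remark}


\section{A characterization of separable Hilbert space}\label{sc:char}

\subsection{Extension from weakly closed sets}

Our counterexamples will first be defined on countable sets. To transfer them to convex sets, we show that property \NE can always be preserved under extension, in contrast to non-expansiveness. The proof is a variant of Dugundji's construction~\cite{Dugundji}.

\begin{proposition}\label{prop:ext}
Let $\M$ be a bounded subset of a separable reflexive space, and let $\A\neq\emptyset$ be closed in $\M$. Then, any $f:\,\A\to\Y$ that satisfies \NE has an extension $F:\,\M\to\conv f(\A)$ that satisfies \NE.
\end{proposition}

\begin{proof}
Let $d$ be a metric for the weak topology of $\M$. For $p\in\A$ and $k\ge1$, the set
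\[
W_k(p):=\left\{z\in\M:\,d(z,p)<\tfrac1k,\ \norm{p-\xi_i}<\norm{z-\xi_i}+\tfrac1k\text{ for all }i\le k\right\}
\]
is an open neighborhood of $p$; we also let $W_0(p):=\M$. The sets $W_k:=\bigcup_{p\in\A}W_k(p)$ decrease to $\A$. Choose open sets $O_1\supset O_2\supset\dots\supset\A$ with $\overline{O_k}\subset W_k$. The open sets
\[
W_k(p)\setminus\overline{O_{k+1}},\qquad k\ge0,\ p\in\A,
\]
form a cover of $\M\setminus\A$, since each point of this set lies in some $W_k\setminus W_{k+1}$. With a locally finite partition of unity $\{\varphi_{k,p}\}$ on $\M\setminus\A$ subordinate to this cover, we define $F:=f$ on $\A$, and
\[
F(z):=\sum_{k,p}\varphi_{k,p}(z)f(p),\qquad z\in\M\setminus\A.
\]

On the open set $\M\setminus\A$, this mapping is weak-to-strong continuous. It therefore suffices to check~\eqref{eq:ne} for sequences $z_n\wc y\in\A$ with $z_n\notin\A$. By convexity of the norm, we can select $k_n$ and $p_n$ with $\varphi_{k_n,p_n}(z_n)>0$ and
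\[
\norm{F(z_n)-f(y)}\le\norm{f(p_n)-f(y)}.
\]
Each $O_j$ contains almost all $z_n$, whereas $z_n\notin O_{k_n+1}$; hence, $k_n\to\infty$. As $z_n\in W_{k_n}(p_n)$, it follows that $p_n\wc y$, and that
\[
\norm{p_n-y}\le\norm{z_n-y}+2\norm{y-\xi_i}+o(1)
\]
for every fixed $i$. By density, $\norm{p_n-y}\le\norm{z_n-y}+o(1)$. Applying~\eqref{eq:ne} to $f$ and the sequence $\{p_n\}_n$ completes the proof.
\end{proof}

\subsection{Necessity of the inner product}

From here to the end of this section, $\X$ is not assumed to be separable. Recall that $\X$ has the \emph{Banach--Saks property} if every bounded sequence has a subsequence whose arithmetic means converge in norm. Such spaces are reflexive, and they include all uniformly convex and all uniformly smooth spaces; see, e.g.,~\cite{Diestel}.

\begin{theorem}\label{thm:char}
Let $\X$ be an infinite-dimensional Banach space with the Banach--Saks property, which is strictly convex or smooth. Then, the following statements are equivalent:
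\begin{enumerate}[\rm(i)]
\item On every non-empty bounded closed convex set $\M\subset\X$, every self-map that satisfies \NE is a semicontraction.
\item $\X$ is linearly isometric to $\ell_2$.
\end{enumerate}
\end{theorem}

In the proof, representations are evaluated only on $\M\times\M$, so the result does not depend on whether they are required to be defined on $\X\times\M$. The main step is to convert (i) into a statement about pairs of vectors.

\begin{lemma}\label{lem:ab}
Let $\X$ be an infinite-dimensional Banach space with the Banach--Saks property that satisfies~{\rm(i)}. Let $a,b\neq0$ be such that $\norm{a+b}\le\norm{b}$, and such that $b/\norm{b}$ is an extreme point of the unit ball. Then,
\[
c:=\lim_{t\to0^+}\frac{\norm{a+tb}-\norm{a}}{t}\le0.
\]
\end{lemma}

\begin{proof}
Suppose that $c>0$, and let $\alpha:=\norm{a}$ and $\beta:=\norm{b}$. By reflexivity, $\X$ contains a normalized weakly null basic sequence $\{e_n\}_n$. By the Brunel--Sucheston theorem~\cite{BrunelSucheston}, after passing to a subsequence, the limits
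\[
N(t_1,\dots,t_m):=\lim_{\substack{n_1<\dots<n_m\\ n_1\to\infty}}\norm{t_1e_{n_1}+\dots+t_me_{n_m}}
\]
exist for all $m\ge1$ and $t_1,\dots,t_m\in\R$. Since the sequence is weakly null, $N$ does not increase when some of its arguments are replaced by~$0$; see~\cite{BeauzamyLapreste}.

Let $s_m:=N(1,\dots,1)\ge1$, with $m$ arguments. Passing to a further subsequence, we may assume that $\norm{e_{n_1}+\dots+e_{n_m}}\ge s_m-1$ whenever $m\le n_1<\dots<n_m$. This property is inherited by subsequences, so we may also assume that the arithmetic means of $\{e_n\}_n$ converge in norm, necessarily to~$0$. Then, $s_m-1\le\norm{e_{m+1}+\dots+e_{2m}}=o(m)$. Hence, we can fix $m$ with $\beta(s_{m+1}-s_m)<c$. Define
\[
u_n:=\frac{\alpha}{s_m}\left(e_{n+1}+\dots+e_{n+m}\right),\qquad v_k:=\beta e_k,\qquad
\nu(t):=\lim_{\substack{k>n+m\\ n\to\infty}}\norm{u_n+tv_k}.
\]
The function $\nu$ is convex, with $\nu(0)=\alpha$ and $\nu(1)\ge\beta$. At $t_0:=\alpha/(\beta s_m)$, it takes the value
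\[
\nu(t_0)=\frac{\alpha s_{m+1}}{s_m}=\alpha+t_0\beta(s_{m+1}-s_m)<\alpha+ct_0.
\]
Fix $t$ with $0<t<\min\{1,t_0\}$. By the convexity of $\nu$ and of the norm,
\begin{equation}\label{eq:gap}
\nu(t)<\alpha+ct\le\norm{a+tb}.
\end{equation}

Let $\A$ consist of the pairwise distinct points $0$, $u_n$, and $u_n+v_k$, where $n\ge1$ and $k>n+m$, and define
\[
f(0):=0,\qquad f(u_n):=a,\qquad f(u_n+v_k):=a+b.
\]
Every sequence in $\A$ has a subsequence that is constant or of one of the following three kinds:
\begin{itemize}
\item $u_n+v_k\wc u_n$, with $n$ fixed and $k\to\infty$;
\item $u_n\wc0$, with $n\to\infty$;
\item $u_n+v_k\wc0$, with $n\to\infty$.
\end{itemize}
The distances to the weak limit tend to $\beta$, $\alpha$, and $\nu(1)\ge\beta$, respectively. The corresponding distances between the values of $f$ are $\beta$, $\alpha$, and $\norm{a+b}\le\beta$. Thus, $\A$ is weakly compact, and $f$ satisfies \NE. The set $\M:=\overline{\conv}\,(\A\cup\{a,a+b\})$ lies in a separable closed subspace. By Proposition~\ref{prop:ext}, $f$ extends to a self-map of $\M$ with property \NE, and by~(i), this extension has a $1$-representation~$V$.

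For fixed $n$, condition (C) gives $V(u_n,u_n+v_k)\to f(u_n)=a$ as $k\to\infty$. We can therefore choose $k(n)>n+m$ such that the points $w_n:=u_n+v_{k(n)}$ satisfy $V(u_n,w_n)\to a$. Moreover, $V(w_n,w_n)=a+b$, and $V(0,w_n)\to f(0)=0$ since $w_n\wc0$. Comparing $q_n:=V(u_n+tv_{k(n)},w_n)$ with these three values by means of (L), we obtain
\[
\norm{q_n-a}\le t\beta+o(1),\qquad\norm{a+b-q_n}\le(1-t)\beta,\qquad\norm{q_n}\le\nu(t)+o(1).
\]
A weak accumulation point $q$ of $\{q_n\}_n$ obeys the same bounds without the error terms. Hence,
\[
b=t\,\frac{q-a}{t}+(1-t)\,\frac{a+b-q}{1-t}
\]
is a convex combination of two vectors of norm at most $\beta$. By extremality, $q=a+tb$. Then, $\norm{a+tb}\le\nu(t)$, contrary to~\eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
By Theorem~\ref{thm:H}, statement (ii) implies (i). Conversely, assume~(i).

We first show that $\X$ is strictly convex if it is smooth. For $x\neq0$, let $j(x)$ be the G\^ateaux derivative of the norm at $x$. This is the unique functional of norm one with $\langle j(x),x\rangle=\norm{x}$, and $j$ is norm-to-weak$^*$ continuous. Let $b$ be an extreme point of the unit ball, and let $a\neq0$ with $\langle j(b),a\rangle=0$. For $\epsilon>0$, we have $\langle j(b),a-\epsilon b\rangle<0$, and thus $\norm{\lambda(a-\epsilon b)+b}\le1$ for small $\lambda>0$. Lemma~\ref{lem:ab} yields $\langle j(a-\epsilon b),b\rangle\le0$. Letting $\epsilon\to0$, and repeating the argument for $-a$, we arrive at
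\begin{equation}\label{eq:sym}
\langle j(a),b\rangle=0.
\end{equation}
If $\X$ were not strictly convex, some functional $\phi$ of norm one would take the value~$1$ at more than one point of the unit ball. These points form a weakly compact face. By the Krein--Milman theorem, it contains two distinct extreme points $b,b'$ of the ball, and $j(b)=j(b')=\phi$. For $a:=b-b'$, the identity~\eqref{eq:sym} applies to both of them, which gives the contradiction $\norm{a}=\langle j(a),b-b'\rangle=0$.

In either case, then, $\X$ is strictly convex, and every unit vector is an extreme point. Write $a\perp b$ if $\norm{a+tb}\ge\norm{a}$ for all $t\in\R$ (Birkhoff orthogonality). We claim that this relation is symmetric. Suppose that $a\perp b$, but not $b\perp a$. Then, $a,b\neq0$, and after multiplying $a$ by a non-zero scalar, we have $\norm{a+b}<\norm{b}$. For small $\epsilon>0$, Lemma~\ref{lem:ab} applies to the vectors $a+\epsilon b$ and~$b$. It shows that the convex function $t\mapsto\norm{a+tb}$, which is minimal at $0$, has a non-positive right derivative at~$\epsilon$. Consequently, this function is constant on $[0,\epsilon]$, which contradicts strict convexity.

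A normed space of dimension at least three in which Birkhoff orthogonality is symmetric is an inner product space, by a theorem of Day and James~\cite{Day,James}. Hence, $\X$ is a Hilbert space, and Example~\ref{ex:nonsep} shows that it is separable.
\end{proof}

\begin{remark}
The assumption that $\X$ is strictly convex or smooth cannot be dropped, since $\X=\ell_2\oplus_\infty\R$ satisfies~(i). To see this, let $P$ be the projection onto $\ell_2$. For $y_n\wc y$, we have $\norm{y_n-y}=\norm{P(y_n-y)}+o(1)$. Hence, both components of a mapping with property \NE satisfy~\eqref{eq:ne} with respect to the Hilbertian semi-norm $\norm{P\,\cdot\,}$. The proof of Theorem~\ref{thm:H} carries over to this semi-norm, with Lemma~\ref{lem:K} applied to the points $(P\xi_i,\epsilon)$ and $x_0=(Pz,0)$ of $\ell_2\oplus_2\R$. It yields a $1$-representation of each component, and the pair is a $1$-representation with respect to the maximum norm.
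\end{remark}


\section{Application to strongly monotone principal parts}\label{sc:mon}

Let $\X$ be a separable Hilbert space. An equation $A(y)=0$, with $A:\,\M\to\X$, can be written as a fixed point problem for Zarantonello's mapping
\begin{equation}\label{eq:Z}
f_\tau(y):=y-\tau A(y),\qquad\tau>0,
\end{equation}
which is a strict contraction for small $\tau$ if $A$ is strongly monotone and Lipschitz continuous, see~\cite{Zarantonello}. The following result shows that the asymptotic forms of these two properties hold precisely when $A$ has a principal part that enjoys them globally.

\begin{theorem}\label{thm:mon}
For a mapping $A:\,\M\to\X$ on a non-empty bounded subset of a separable Hilbert space $\X$, the following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item There are constants $0<c<C$ such that, whenever $y_n\wc y$ in $\M$,
\begin{align*}
\norm{A(y_n)-A(y)}&\le C\norm{y_n-y}+o(1),\\
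(A(y_n)-A(y),y_n-y)&\ge c\norm{y_n-y}^2+o(1).
\end{align*}
\item For some $L,c'>0$, the mapping $A$ has an $L$-representation $B$ with
\[
(B(x,y)-B(x',y),x-x')\ge c'\norm{x-x'}^2\qquad\forall x,x'\in\X,\ y\in\M.
\]
\end{enumerate}
If\/ {\rm(i)} holds, then any $c'\in(0,c)$ can be achieved in~{\rm(ii)}.
\end{theorem}

\begin{proof}
Statement (ii) implies (i) by~\eqref{eq:easy}. Conversely, assume (i), and let $0<\tau\le c/C^2$. Then, $\kappa:=(1-2\tau c+\tau^2C^2)^{1/2}$ lies in $(0,1)$. Expanding the square, we find that the mapping~\eqref{eq:Z} satisfies
\[
\norm{f_\tau(y_n)-f_\tau(y)}^2\le\kappa^2\norm{y_n-y}^2+o(1)\qquad\text{whenever }y_n\wc y\text{ in }\M.
\]
Thus, $\kappa^{-1}f_\tau$ has property \NE, and Theorem~\ref{thm:H} provides a $\kappa$-representation $V$ of~$f_\tau$. Now, $B(x,y):=\tau^{-1}(x-V(x,y))$ is a $2\tau^{-1}$-representation of $A$. It is strongly monotone in $x$ with constant
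\[
\frac{1-\kappa}{\tau}\ge\frac{1-\kappa^2}{2\tau}=c-\frac{\tau C^2}{2},
\]
which exceeds any given $c'<c$ for small $\tau$.
\end{proof}

\begin{remark}
In the situation of Theorem~\ref{thm:mon}, for each $y\in\M$, the frozen equation $B(x,y)=0$ has a unique solution $x=T(y)$, to which Zarantonello's iteration converges for small step sizes. If $y_n\wc y$ in $\M$, then
\[
c'\norm{T(y_n)-T(y)}\le\norm{B(T(y),y_n)}\to\norm{B(T(y),y)}=0.
\]
Furthermore, since $A(y)=B(y,y)-B(T(y),y)$, it holds that
\[
c'\norm{y-T(y)}\le\norm{A(y)}\le L\norm{y-T(y)}\qquad\forall y\in\M.
\]
Hence, under the asymptotic bounds in~(i) alone, the equation $A(y)=0$ is equivalent to a fixed point problem for a weak-to-strong continuous mapping, and the residuals of the two problems are comparable.
\end{remark}


\begin{thebibliography}{ABJS79}

\bibitem[ABJS79]{ABJS}
S.~Axler, I.~D. Berg, N.~Jewell, and A.~Shields, \emph{Approximation by compact operators and the space $H^\infty+C$}, Ann. of Math. (2) \textbf{109} (1979), 601--612.

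\bibitem[BL84]{BeauzamyLapreste}
B.~Beauzamy and J.-T. Laprest\'e, \emph{Mod\`eles \'etal\'es des espaces de Banach}, Travaux en Cours, Hermann, Paris, 1984.

\bibitem[Bro66]{Browder:1966}
F.~E. Browder, \emph{Fixed point theorems for nonlinear semicontractive mappings in Banach spaces}, Arch. Rational Mech. Anal. \textbf{21} (1966), 259--269.

\bibitem[Bro68]{Browder:1968}
F.~E. Browder, \emph{Semicontractive and semiaccretive nonlinear mappings in Banach spaces}, Bull. Amer. Math. Soc. \textbf{74} (1968), 660--665.

\bibitem[BS74]{BrunelSucheston}
A.~Brunel and L.~Sucheston, \emph{On $B$-convex Banach spaces}, Math. Systems Theory \textbf{7} (1974), 294--299.

\bibitem[Day47]{Day}
M.~M. Day, \emph{Some characterizations of inner-product spaces}, Trans. Amer. Math. Soc. \textbf{62} (1947), 320--337.

\bibitem[Die75]{Diestel}
J.~Diestel, \emph{Geometry of Banach spaces: selected topics}, Lecture Notes in Mathematics, vol.~485, Springer, Berlin, 1975.

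\bibitem[Dug51]{Dugundji}
J.~Dugundji, \emph{An extension of Tietze's theorem}, Pacific J. Math. \textbf{1} (1951), 353--367.

\bibitem[EN15]{EspinolaNicolae}
R.~Esp\'{\i}nola and A.~Nicolae, \emph{Continuous selections of Lipschitz extensions in metric spaces}, arXiv:1502.06842, 2015.

\bibitem[Jam47]{James}
R.~C. James, \emph{Inner products in normed linear spaces}, Bull. Amer. Math. Soc. \textbf{53} (1947), 559--564.

\bibitem[Kir34]{Kirszbraun}
M.~D. Kirszbraun, \emph{\"Uber die zusammenziehende und Lipschitzsche Transformationen}, Fund. Math. \textbf{22} (1934), 77--108.

\bibitem[KMS14]{KMS}
O.~Karlova, V.~Mykhaylyuk, and O.~Sobchuk, \emph{Diagonals of separately continuous functions and their analogs}, arXiv:1407.5745, 2014.

\bibitem[Kop12]{Kopecka}
E.~Kopeck\'a, \emph{Bootstrapping Kirszbraun's extension theorem}, Fund. Math. \textbf{217} (2012), 13--19.

\bibitem[LL65]{LerayLions}
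J.~Leray and J.-L. Lions, \emph{Quelques r\'esultats de Vi\v{s}ik sur les probl\`emes elliptiques non lin\'eaires par les m\'ethodes de Minty--Browder}, Bull. Soc. Math. France \textbf{93} (1965), 97--107.

\bibitem[LS05]{LangSchlichenmaier}
U.~Lang and T.~Schlichenmaier, \emph{Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions}, Int. Math. Res. Not. (2005), no.~58, 3625--3655.

\bibitem[Mic56]{Michael}
E.~Michael, \emph{Continuous selections.~I}, Ann. of Math. (2) \textbf{63} (1956), 361--382.

\bibitem[Val45]{Valentine}
F.~A. Valentine, \emph{A Lipschitz condition preserving extension for a vector function}, Amer. J. Math. \textbf{67} (1945), 83--93.

\bibitem[Wih26]{Wihler}
T.~P. Wihler, \emph{Weakly convergent fixed point iterations for weakly sequentially non-expansive mappings}, arXiv:2604.20471, 2026.

\bibitem[Zar60]{Zarantonello}
E.~H. Zarantonello, \emph{Solving functional equations by contractive averaging}, Tech. Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.

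\end{thebibliography}

\end{document}
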